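# MEAN ABADIE, BOUNDARY SLATER AND FM QUALIFICATIONS FOR CONVEX SEMI-INFINITE SYSTEMS WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhao and Hu derived the Farkas-Minkowski (FM) qualification from a quasi Slater condition and upper semicontinuity on a compact index set. We replace these hypotheses by a necessary and sufficient one. A consistent system of real-valued convex inequalities on a closed convex subset of $\mathbb{R}^n$, with an arbitrary index set, is FM if and only if an Abadie type condition holds along certain arithmetic means. Under a mild assumption on the constraint set, we also show that FM follows from the basic constraint qualification at one point together with a boundary Slater condition. This contains the theorem of Li, Zhao and Hu, and for linear systems the two conditions are also necessary. For Slater systems with a finite sup-function and a compact metric index set, upper semicontinuity is needed only on the relative boundary of the solution set. Applications to closedness of sums of cones and to Lagrangian duality are given.

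**Key words.** FM qualification, Abadie condition, Slater condition, semi-infinite programming, strong Lagrangian duality.

**AMS subject classifications.** Primary, 90C34, 90C25; Secondary, 52A20, 90C46

## 1. Introduction

We study the convex system

$$x\in C;\quad f_i(x)\le 0\quad (i\in I),\tag{1.1}$$

written $\{C;f_i:i\in I\}$, and the associated problem

$$\text{Minimize } f(x)\quad\text{subject to (1.1)}.\tag{1.2}$$

Throughout, $C\subseteq\mathbb{R}^n$ is closed and convex, $I$ is any nonempty set, each $f_i:\mathbb{R}^n\to\mathbb{R}$ is convex, and the solution set $A$ of (1.1) is nonempty. The objective $f$ is proper and convex. The system is *Farkas-Minkowski* (FM) if its characteristic cone

$$K:=\operatorname{epi}\delta_C^*+\sum_{i\in I}\operatorname{cone}(\operatorname{epi}f_i^*)$$

is closed.

This qualification goes back to [1] for linear systems, and its convex form is studied in [2, 9]. It is known to be equivalent to stable forms of the Farkas lemma and of Lagrangian duality [3, 4]. These are the conclusions for which it is used, so one also wants conditions on the constraints themselves. The classical ones are compactness of $I$, continuity in the index, and a Slater point [5]. Interior-point conditions for systems of sets were given by Li, Ng and Pong [8]. Exact criteria are known for conic linear systems: see Pataki [13] for nice cones, Liu and Pataki [12] for general cones via facial reduction, and Kostyukova, Tchemisova and Dudina [6] for the copositive cone.

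The closest result to ours is due to Li, Zhao and Hu [10]. For $x_0\in A$ put

$$I(x_0):=\{i:f_i(x_0)=0\},\quad I_0:=I\setminus I(x_0),\quad F:=\sup_{i\in I}f_i,\quad F_0:=\sup_{i\in I_0}f_i,$$

with $F_0:=-1$ if $I_0=\emptyset$. A family satisfies **USC** on a set $D$ if its index set is a compact metric space on which $i\mapsto f_i(x)$ is upper semicontinuous for every $x\in D$. By [10, Theorem 3.10], system (1.1) is FM under the following hypotheses.

- **(H1)** $F$ is finite on $\mathbb{R}^n$.
- **(H2)** $\{f_i:i\in I\}$ satisfies **USC** on $\operatorname{aff}C$.
- **(H3)** $x_0\in A\cap\operatorname{ri}C$, $F_0(x_0)<0$, and $f_i$ is affine for $i\in I(x_0)$.
- **(H4)** $\operatorname{cone}\{\nabla f_i(x_0):i\in I(x_0)\}+(\operatorname{span}(C-x_0))^\perp$ is closed.

Together, (H3) and (H4) form the $C$-quasi Slater condition. It has a notable limitation. If the data are continuous on a connected index set, then (H3) makes $I(x_0)$ open and closed, so either no constraint or every constraint is active at $x_0$.

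We improve this theorem in three ways.

First, we give an exact criterion that assumes none of (H1)–(H4). Let $y_k$ be the mean of $x_1,\dots,x_k$, where $x_1$ is arbitrary and $x_2,x_3,\dots$ lie in $A$. Theorem 3.4 says that (1.1) is FM if and only if every such sequence that violates each single constraint by $o(1/k)$ lies at distance $o(1/k)$ from $A$. For $x_2=x_3=\cdots$ this is Abadie's condition.

Second, we give a Slater type criterion (Theorem 3.7). It applies when $A$ meets $\operatorname{ri}C$, or $C$ is polyhedral, or $C$ is a nice cone. It needs no topology on $I$, no finiteness of $F$, and no gap $F_0(x_0)<0$. It contains [10, Theorem 3.10] and is exact for linear systems. It covers a continuous system on an interval that stays outside the scope of that theorem even after rescaling constraints, deleting redundant ones and changing the metric on $I$ (Example 3.1).

Third, we determine the roles of (H2) and (H4). Under (H1) and (H3), FM is equivalent to (H4) together with a Dini property (Theorem 3.8). For Slater systems satisfying (H1), **USC** is needed only on the relative boundary of $A$. When $C=\mathbb{R}^n$ and $A$ is the unit ball, no smaller closed set will do (Corollary 3.9 and Proposition 3.10).

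Two ideas have earlier sources. Testing closedness at one point is the theme of [13]. Faces and extreme rays of dual cones are used to study closedness in [14, 16].

Section 2 collects the tools, Section 3 contains the main results, and Section 4 gives applications.

## 2. Notations and preliminary results

We follow the notation of [15]. The convex cone generated by $D$, including $0$, is $\operatorname{cone}D$. The indicator function, distance function and normal cone of $D$ are $\delta_D$, $d_D$ and $N_D$. We put $g^+:=\max\{g,0\}$. A sum of infinitely many cones consists of the finite sums of their elements.

We identify $(u,\alpha)\in\mathbb{R}^{n+1}$ with the affine function $\langle u,\cdot\rangle-\alpha$. Then $\operatorname{epi}g^*$ is the set of affine minorants of $g$, and

$$V(D):=\operatorname{epi}\delta_D^*=\{\ell\text{ affine}:\ell\le0\text{ on }D\}.$$

In particular, $K$ contains the nonpositive constants. Note that

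$$\ell\le\|\nabla\ell\|\,d_D\quad\text{for }\ell\in V(D).\tag{2.1}$$

It is known that

$$\operatorname{cl}K=V(A);\tag{2.2}$$

see [2, (3.1)] or [10, (3.10)]. Thus FM means $K=V(A)$.

The following facts are standard. For (a) see [15, Theorem 31.1], for (b) see [15, Theorems 16.4 and 20.1], and for (c) combine (a) with [15, Theorem 28.2].

**Lemma 2.1.** (a) *Let $g$ be a proper convex function on a Euclidean space, and let $Z$ be a convex set with $\operatorname{ri}Z\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$. If $h$ is affine and $h\le g$ on $Z$, then $g$ has an affine minorant $m$ with $h\le m$ on $Z$.*

(b) *For convex sets, $V(D_1\cap D_2)=V(D_1)+V(D_2)$ if their relative interiors meet, or if both sets are polyhedral and they meet.*

(c) *If $g:\mathbb{R}^n\to\mathbb{R}$ is convex and negative somewhere on a closed convex set $B$, then $V(B\cap\{g\le0\})=V(B)+\operatorname{cone}(\operatorname{epi}g^*)$.*

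Fix $\bar x\in\operatorname{ri}A$ and put

$$M:=\operatorname{aff}A,\qquad L:=\{\ell\text{ affine}:\ell=0\text{ on }M\},\qquad W:=\{\ell|_M:\ell\in V(A),\ \ell(\bar x)=-1\}.$$

A convex function that is nonpositive on $A$ and zero at $\bar x$ vanishes on $A$. The set $W$ is convex, and it is compact because $A$ contains a neighbourhood of $\bar x$ in $M$. We call $\ell\in V(A)$ *extreme* if $\ell|_M$ is an extreme point of $W$. For $\ell\in V(A)$ let

$$\Phi(\ell):=\{m\in V(A):c\ell\le m\text{ on }A\text{ for some }c>0\}.$$

**Lemma 2.2.** (a) *System (1.1) is FM if and only if $K$ contains $L$ and every extreme element of $V(A)$.*

(b) *If $\ell\in L$ or $\ell$ is extreme, then $\Phi(\ell)=L+\mathbb{R}_+\ell$.*

*Proof.* By Minkowski's theorem, $W$ is the convex hull of its extreme points. So every element of $V(A)$ is, modulo $L$, a nonnegative combination of extreme elements. This gives (a).

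In (b), the inclusion $\supseteq$ and the case $\ell\in L$ are clear. Let $\ell$ be extreme and $c\ell\le m\le0$ on $A$. Both $m$ and $m':=c\ell-m$ lie in $V(A)$. If one of them vanishes at $\bar x$, it lies in $L$ and we are done. Otherwise $\ell$ is a proper convex combination of $m/|m(\bar x)|$ and $m'/|m'(\bar x)|$, so $m=|m(\bar x)|\ell$ on $M$. □

The *basic constraint qualification* (BCQ) holds at $x\in A$ if

$$N_A(x)=N_C(x)+\operatorname{cone}\bigcup_{i\in I(x)}\partial f_i(x);$$

see [7, 11]. We need the following known reformulation (cf. [2, 9]).

**Lemma 2.3.** *The BCQ holds at $x\in A$ if and only if $K$ contains every $\ell\in V(A)$ with $\ell(x)=0$. In particular, FM implies the BCQ at every point of $A$.*

*Proof.* These $\ell$ are the functions $\langle u,\cdot-x\rangle$ with $u\in N_A(x)$. In a representation of such an $\ell$ as an element of $K$, each summand is nonpositive at $x$ and hence vanishes there. Now $\langle v,\cdot-x\rangle$ lies in $V(C)$ exactly when $v\in N_C(x)$. It minorizes $f_i$ exactly when $i\in I(x)$ and $v\in\partial f_i(x)$. □

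## 3. The mean Abadie, boundary Slater and FM qualifications

**Definition 3.1.** *A mean sequence is a sequence $y=\{y_k\}$ of the form*

$$y_k=\frac{x_1+\cdots+x_k}{k},\qquad x_1\in\mathbb{R}^n,\quad x_2,x_3,\dots\in A.\tag{3.1}$$

*It is admissible if*

$$k\,d_C(y_k)\to0\quad\text{and}\quad kf_i^+(y_k)\to0\ \text{ for each fixed }i\in I.$$

*System (1.1) satisfies the mean Abadie condition if $k\,d_A(y_k)\to0$ for every admissible mean sequence.*

**Remark 3.1.** If $x_k=a$ for all $k\ge2$, then $y_k=a+v/k$ with $v:=x_1-a$. Admissibility says that $v$ is tangent to $C$ at $a$ and $f_i'(a;v)\le0$ for $i\in I(a)$. The conclusion says that $v$ is tangent to $A$ at $a$. These sequences therefore test Abadie's condition (cf. [11]).

**Lemma 3.2.** *Let $y$ be a mean sequence, and let $g:\mathbb{R}^n\to\mathbb{R}$ be convex with $g\le0$ on $A$. Then $kg(y_k)$ is nonincreasing, so*

$$g[y]:=\lim_k kg(y_k)\in[-\infty,\infty)$$

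*exists. If $g[y]>0$, then $\ell[y]>0$ for some affine minorant $\ell$ of $g$.*

*Proof.* Define $G(x,t):=tg(x/t)$ for $t>0$, and $G:=+\infty$ elsewhere. This function is convex and positively homogeneous, hence subadditive. Put $z_k:=\sum_{j\le k}(x_j,1)$, so that $G(z_k)=kg(y_k)$.

Let $z\in\operatorname{conv}\{z_1,\dots,z_k\}$. Then $z_k-z$ is a nonnegative combination of the vectors $(x_j,1)$ with $2\le j\le k$, and $G\le0$ at these vectors. Hence $G(z_k)\le G(z)$. This proves monotonicity. It also shows that $G\ge g[y]$ on $Z:=\operatorname{conv}\{z_k:k\ge1\}$.

Suppose $g[y]>0$. Since $Z$ lies in the open set $\operatorname{dom}G$, Lemma 2.1(a) gives a linear function $p$ and a number $\beta$ with $p+\beta\le G$ everywhere and $p+\beta\ge g[y]$ on $Z$. Homogeneity of $G$ gives $p\le G$ and $\beta\le0$. Thus $\ell:=p(\cdot,1)$ minorizes $g$, and $k\ell(y_k)=p(z_k)\ge g[y]$ for all $k$. □

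Admissibility now reads: $d_C[y]\le0$ and $f_i[y]\le0$ for all $i$. For $\ell\in V(A)$ we have $\ell[y]=\sum_{k\ge1}\ell(x_k)$.

The face $\Phi(\ell)$ of $V(A)$ need not be exposed by a point of $A$. The next lemma shows that a sequence of points can take the place of such a point.

**Lemma 3.3.** *Let $\ell\in L$, or let $\ell$ be extreme with $\sup_A\ell=0$. Then there are $x_2,x_3,\dots\in A$ such that*

$$\sum_{k\ge2}\ell(x_k)\ge-1,\qquad \sum_{k\ge2}m(x_k)=-\infty\quad\text{for every }m\in V(A)\setminus\Phi(\ell).$$

*Proof.* The set $\Phi:=\Phi(\ell)$ is closed by Lemma 2.2(b). It does not contain the constant $-1$, because $\sup_A\ell=0$. The compact sets

$$E_r:=\{-1\}\cup\{m\in V(A):\|m\|\le r,\ d_\Phi(m)\ge1/r\},\qquad r=1,2,\dots,$$

increase to $V(A)\setminus\Phi$. Fix $r$, and put $g:=\max_{m\in E_r}m$ and $\varepsilon:=2^{-r-1}$. The function $g$ is finite, convex and nonpositive on $A$.

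We claim that $\varepsilon g(a)<\ell(a)$ for some $a\in A$. Otherwise Lemma 2.1(a) gives an affine $p\le g$ with $\ell/\varepsilon\le p$ on $A$. Since $\operatorname{conv}E_r$ is compact, [15, Theorem 16.5] gives $\operatorname{epi}g^*=\operatorname{conv}E_r+\{0\}\times\mathbb{R}_+$. So $p\le\sum_j\theta_jm_j$ for finitely many $m_j\in E_r$ and $\theta_j>0$. Each $m_j$ is nonpositive on $A$, so $\ell/\varepsilon\le\theta_1m_1$ on $A$. This puts $m_1$ in $\Phi$, a contradiction.

For such a point $a$ we have $g(a)<0$ and $|\ell(a)|<\varepsilon|g(a)|$. Choose an integer $q_r\ge1/|g(a)|$ and a point $a'\in A$ with $\ell(a')\ge-\varepsilon/q_r$. Put

$$\theta:=\frac1{q_r|g(a)|}\in(0,1],\qquad b_r:=\theta a+(1-\theta)a'\in A.$$

Then

$$q_r\ell(b_r)\ge-2\varepsilon=-2^{-r},\qquad q_rm(b_r)\le q_rg(b_r)\le-1\quad(m\in E_r).$$

Let $x_2,x_3,\dots$ list $b_1$ repeated $q_1$ times, then $b_2$ repeated $q_2$ times, and so on. The first assertion follows by summing over $r$. The second holds because each $m\in V(A)\setminus\Phi$ lies in $E_r$ for all large $r$. □

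Our first main result uses only the standing assumptions on (1.1).

**Theorem 3.4.** *System (1.1) is FM if and only if it satisfies the mean Abadie condition.*

*Proof.* We first observe that, for a mean sequence $y$,

$$y\text{ is admissible}\iff m[y]\le0\ \text{ for all }m\in K.\tag{3.2}$$

Indeed, if $y$ is admissible, then $m[y]\le0$ for each affine minorant $m$ of an $f_i$. The same holds for $m\in V(C)$ by (2.1), and it passes to finite nonnegative combinations. The converse follows from Lemma 3.2, since all affine minorants of $d_C$ and of the $f_i$ lie in $K$.

Suppose that $K=V(A)$ and that $y$ is admissible. Every affine minorant of $d_A$ lies in $K$. So (3.2) and Lemma 3.2 give $d_A[y]\le0$, as required.

Now suppose that the system is not FM. We shall find $\ell$ as in Lemma 3.3 and $x_1\in\mathbb{R}^n$ with

$$\ell(x_1)=2,\qquad m(x_1)\le0\quad\text{for all }m\in K\cap\Phi(\ell).\tag{3.3}$$

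By Lemma 2.2(a) there are two cases.

*Case 1: $L\not\subseteq K$.* The elements of $L$ are the functions $\langle u,\cdot-\bar x\rangle$ with $u\in(M-\bar x)^\perp$. The convex cone $K\cap L$ is a proper subset of $L$, so it lies in a homogeneous closed half-space of $L$. Hence some unit vector $v\in(M-\bar x)^\perp$ satisfies $m(\bar x+v)\le0$ for all $m\in K\cap L$. Take $x_1:=\bar x+v$ and $\ell:=2\langle v,\cdot-\bar x\rangle$. Then $\Phi(\ell)=L$, and (3.3) holds.

*Case 2: $L\subseteq K$, and some extreme $\ell$ is not in $K$.* Lemma 2.2(b) gives $K\cap\Phi(\ell)=L$. The constant $-1$ lies in $K\setminus L$, so it is not in $\Phi(\ell)$. This means that $\sup_A\ell=0$. Since $\ell(\bar x)=-1$, the function $\ell$ is not constant on $M$. Any $x_1\in M$ with $\ell(x_1)=2$ satisfies (3.3).

In either case, take $x_2,x_3,\dots$ from Lemma 3.3 and form $y$ by (3.1). Let $m\in K$. If $m\in\Phi(\ell)$, then $m[y]\le m(x_1)\le0$. Otherwise $m[y]=-\infty$. So $y$ is admissible by (3.2). But $\ell[y]\ge2-1=1$, and (2.1) gives $d_A[y]>0$. The mean Abadie condition fails. □

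**Remark 3.2.** Finite dimension is essential. Take closed subspaces $P_1,P_2$ of a Hilbert space with $P_1^\perp+P_2^\perp$ not closed. Let $f_i:=d_{P_i}$ and let $C$ be the whole space. Then $kf_i(y_k)=f_i(x_1)$, so the mean Abadie condition holds. However, $K=(P_1^\perp+P_2^\perp)\times\mathbb{R}_+$ is not closed.

We turn to the Slater type criterion. Given $x_0\in A$, put

$$J:=\{i\in I(x_0):f_i\text{ is affine on }M\},$$

$$B:=\{x\in C\cap M:f_i(x)\le0\text{ for }i\in J\},\qquad \Gamma:=A\cap\operatorname{cl}(B\setminus A).$$

Thus $\Gamma$ is the boundary of $A$ in $B$, which is part of the relative boundary of $A$. Let

$$\mathcal G:=\{g\in\{f_i:i\in I\}\cup V(C):g\text{ is negative somewhere on }A\}.$$

Every $g\in\mathcal G$ satisfies $g(\bar x)<0$ and $\operatorname{epi}g^*\subseteq K$. The constant $-1$ belongs to $\mathcal G$.

**Definition 3.5.** *The boundary Slater condition holds at $x_0\in A$ if, for every sequence $\{i_k\}\subseteq I\setminus J$, there are numbers $w_k\ge0$ and a function $g\in\mathcal G$ such that*

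$$\sup_k w_kf_{i_k}(x)<\infty\quad(x\in B),\qquad \liminf_k w_kf_{i_k}(x)\le g(x)\quad(x\in\Gamma).\tag{3.4}$$

It suffices to verify (3.4) along a subsequence, since the other weights can be set to zero. The condition is unchanged when the constraints are multiplied by positive numbers.

The next lemma explains why boundary values suffice.

**Lemma 3.6.** *Let $\ell$ be extreme, $g\in\mathcal G$ and $c>0$. If $c\ell\le g$ on $\Gamma$, then $\ell\in V(B)+\operatorname{cone}(\operatorname{epi}g^*)$.*

*Proof.* By Lemma 2.1(c), it suffices to rule out a point $z\in B$ with $g(z)\le0<\ell(z)$. Suppose that there is one. Then $z\notin A$.

Let $a\in A$, and let $t\in[0,1)$ be the largest number for which $b:=(1-t)a+tz\in A$. Then $b\in\Gamma$, and

$$(1-t)c\ell(a)\le c\ell(b)\le g(b)\le(1-t)g(a).$$

Hence $c\ell\le g$ on all of $A$. By Lemma 2.1(a), there is an affine $m\le g$ with $c\ell\le m$ on $A$. So $m\in\Phi(\ell)$, and Lemma 2.2(b) gives $m=\theta\ell$ on $M$, where $\theta=-m(\bar x)\ge-g(\bar x)>0$. Since $z\in M$, we obtain $0<\theta\ell(z)=m(z)\le g(z)\le0$, a contradiction. □

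We shall use the following condition on $C$:

$$V(C\cap M)=V(C)+L.\tag{3.5}$$

**Remark 3.3.** The cone $V(M)$ is the sum of $L$ and the nonpositive constants. By Lemma 2.1(b), condition (3.5) therefore holds if $A\cap\operatorname{ri}C\ne\emptyset$ or if $C$ is polyhedral.

It also holds if $C$ is a nice cone, that is, if $C^\circ+E^\perp$ is closed for each face $E$ of $C$, where $C^\circ$ is the polar cone. Indeed, let $E$ be the smallest face containing $A$. Then $\bar x\in\operatorname{ri}E$, $C\cap M=E\cap M$ and $E^\circ=C^\circ+E^\perp$. Hence $V(C\cap M)=V(E)+V(M)=V(C)+L$.

**Theorem 3.7.** *Let $x_0\in A$ and assume (3.5). Consider the following statements:*

(i) *the BCQ and the boundary Slater condition hold at $x_0$;*

(ii) *system (1.1) is FM.*

*Then* (i) $\Rightarrow$ (ii). *If every $f_i$ is affine on $M$, then* (i) $\Leftrightarrow$ (ii).

*Proof.* Assume (i). Lemma 2.3 gives $L\subseteq K$, so $V(C\cap M)\subseteq K$ by (3.5).

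The set $T:=\{x\in M:f_i(x)\le0\text{ for }i\in J\}$ is a cone with vertex $x_0$, and it contains $A$. If $m\in V(T)$, then $m(x_0)\le0$ and $m-m(x_0)\in V(T)\subseteq V(A)$. Lemma 2.3 gives $m-m(x_0)\in K$, so $m\in K$. Both $T$ and $C\cap M$ lie between $A$ and $M$, so $\bar x$ is in the relative interior of each. By Lemma 2.1(b),

$$V(B)=V(T)+V(C\cap M)\subseteq K.\tag{3.6}$$

If $J=I$, then $B=A$ and we are done. Otherwise, by Lemma 2.2(a), it remains to show that each extreme $\ell\notin V(B)$ lies in $K$. Fix such an $\ell$ and a point $z\in B$ with $\ell(z)>0$. Put

$$W_0:=\Big\{\frac{m|_M}{|m(\bar x)|}:\ m\in V(B)\cup\bigcup_{i\notin J}\operatorname{epi}f_i^*,\ \ m(\bar x)<0\Big\}\subseteq W.$$

The system $\{B;f_i:i\notin J\}$ has solution set $A$, and its generators that vanish at $\bar x$ vanish on $M$. So (2.2), applied to this system, shows that $\operatorname{conv}W_0$ is dense in $W$. The compact set $\operatorname{conv}(\operatorname{cl}W_0)$ therefore equals $W$, and the extreme point $\ell|_M$ lies in $\operatorname{cl}W_0$.

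Choose $\ell_k\in W_0$ with $\ell_k\to\ell|_M$ and $\ell_k(z)\ge\ell(z)/2$. No $\ell_k$ comes from $V(B)$. Hence there are $i_k\notin J$ and $\lambda_k>0$ with

$$\lambda_k\ell_k\le f_{i_k}\quad\text{on }M.$$

Take $w_k$ and $g$ as in (3.4). Since $w_k\lambda_k\ell(z)/2\le w_kf_{i_k}(z)$, there is $c>0$ with $w_k\lambda_k\le c$ for all $k$. As $\ell_k\le0$ on $A$,

$$c\ell_k\le w_k\lambda_k\ell_k\le w_kf_{i_k}\quad\text{on }A.$$

Passing to the lower limit gives $c\ell\le g$ on $\Gamma$. Lemma 3.6 and (3.6) now yield $\ell\in K$, which proves (ii).

Conversely, assume (ii), and let every $f_i$ be affine on $M$. The BCQ holds by Lemma 2.3. Let $\{i_k\}\subseteq I\setminus J$. Then $f_{i_k}(x_0)<0$, so $f_{i_k}(\bar x)<0$ and $f_{i_k}|_M/|f_{i_k}(\bar x)|\in W$. Along a subsequence, these functions converge to $\ell|_M$ for some $\ell\in V(A)=K$ with $\ell(\bar x)=-1$.

Write $\ell$ as a finite sum of elements of $V(C)$ and positive multiples of affine minorants of the $f_i$. Some summand $m$ has $m(\bar x)<0$, and $\ell\le m$ on $A$. There are three possibilities.

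- If $m\in V(C)$, then $m\in\mathcal G$.
- If $m\le\lambda f_i$ with $\lambda>0$ and $f_i(\bar x)<0$, then $f_i\in\mathcal G$.
- If $m\le\lambda f_i$ with $f_i(\bar x)=0$, then $f_i=0$ on $M$. So $m$ is a negative constant on $M$.

In each case $\ell\le\tau g$ on $A$ for some $\tau>0$ and $g\in\mathcal G$. Thus (3.4) holds along the subsequence with $w_k:=1/(\tau|f_{i_k}(\bar x)|)$. □

**Remark 3.4.** The linear system on $\mathbb{R}^n$ formed by $V(C)$ and all affine minorants of the $f_i$ has the same cone $K$, and it satisfies (3.5). Applied to this linearization, statement (i) characterizes FM for every system (1.1).

We now return to the setting of [10]. Since $M\subseteq\operatorname{aff}C$, case (a) of the next theorem contains [10, Theorem 3.10].

**Theorem 3.8.** *Assume* (H1) *and* (H3). *Then (1.1) is FM if and only if* (H4) *holds and*

$$kF_0^+(y_k)\to0\quad\text{for every admissible mean sequence}.\tag{3.7}$$

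*Moreover, FM is equivalent to* (H4) *alone in each of the following cases:*

(a) *$\{f_i:i\in I\}$ satisfies* **USC** *on $M$;*

(b) *$\{f_i:i\in I_0\}$ satisfies* **USC** *on a set $D$ with $\Gamma\subseteq\operatorname{cl}D$.*

*Proof.* Condition (3.5) holds by Remark 3.3. Put $Z:=\operatorname{span}(C-x_0)$. The function $F_0$ is continuous and negative at $x_0\in\operatorname{ri}C$. So, near $x_0$, the set $A$ coincides with

$$x_0+\{v\in Z:\langle\nabla f_i(x_0),v\rangle\le0\text{ for }i\in I(x_0)\}.$$

Hence $N_A(x_0)$ is the closure of the cone in (H4). As $N_C(x_0)=Z^\perp$, condition (H4) is exactly the BCQ at $x_0$.

If (1.1) is FM, then (H4) follows from Lemma 2.3. Every affine minorant of $F_0$ lies in $V(A)=K$, so (3.7) follows from (3.2) and Lemma 3.2.

Conversely, assume (H4) and (3.7). Consider the system $\{C;F_0,f_i:i\in I(x_0)\}$, whose solution set is $A$. It satisfies the BCQ at $x_0$ by (H4). It satisfies the boundary Slater condition there with $w_k=1$ and $g=F_0$. By Theorems 3.7 and 3.4, it satisfies the mean Abadie condition. By (3.7), every mean sequence admissible for (1.1) is admissible for this system. So (1.1) satisfies the mean Abadie condition and is FM.

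For the last assertion, by Theorem 3.7 it suffices to verify the boundary Slater condition at $x_0$. Here $I\setminus J=I_0$. Let $\{i_k\}\subseteq I_0$, and pass to a subsequence converging to an index $j$, which lies in $I$ in case (a) and in $I_0$ in case (b). Put $h:=\limsup_kf_{i_k}\le F$. We use constant weights, so the first part of (3.4) follows from (H1).

In case (a), $h\le f_j$ on $M$. If $f_j\in\mathcal G$, take $g=f_j$ and $w_k=1$. Otherwise $f_j=0$ on $A$. Then $j\in I(x_0)$, so $f_j$ is affine and vanishes on $M$. For $x\in M$, convexity gives

$$h(x)\le\tfrac12F_0(x_0)+\tfrac12h(2x-x_0)\le\tfrac12F_0(x_0).$$

Take $g=-1$ and $w_k=2/|F_0(x_0)|$.

In case (b), $f_j\in\mathcal G$ and $h\le f_j$ on $D$. The convex function $h$ is nowhere $+\infty$, so it is either identically $-\infty$ or finite and continuous. Hence $h\le f_j$ on $\Gamma$. Take $g=f_j$ and $w_k=1$. □

**Remark 3.5.** Condition (3.7) is what (H2) supplies through Dini's argument. An admissible sequence lies in $\operatorname{aff}C$, because $k\,d_{\operatorname{aff}C}(y_k)$ is constant in $k$. Under (H2), for $\varepsilon>0$ the sets $\{i:kf_i(y_k)\ge\varepsilon\}$ are compact. They decrease by Lemma 3.2 and have empty intersection, so they are eventually empty.

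**Corollary 3.9.** *Assume* (H1), *and let $F$ be negative somewhere on $C$. If $\{f_i:i\in I\}$ satisfies* **USC** *on a set whose closure contains $A\cap\operatorname{cl}(C\setminus A)$, then (1.1) is FM.*

*Proof.* By continuity, $F(x_0)<0$ for some $x_0\in\operatorname{ri}C$. Then $I_0=I$, $M=\operatorname{aff}C$ and $B=C$, and (H3) and (H4) hold. Apply Theorem 3.8(b). □

The set on which **USC** is imposed cannot be reduced further in general.

**Proposition 3.10.** *Let $\emptyset\ne D\subseteq\mathbb{R}^n$. The following statements are equivalent:*

(i) *$\operatorname{cl}D$ contains the unit sphere;*

(ii) *every system with $C=\mathbb{R}^n$ that has the closed unit ball as solution set, and satisfies* (H1), *$F(0)<0$ and* **USC** *on $D$, is FM.*

*Proof.* Corollary 3.9 gives (i) $\Rightarrow$ (ii). Suppose that $\|b\|=1$ and $b\notin\operatorname{cl}D$. Let $I:=\{0\}\cup\{1/k:k\ge1\}$ and

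$$f_{1/k}(x):=\|x\|^2-1-\frac1k,\qquad f_0(x):=\|x\|^2-1-d_D(x)^2.$$

By a classical observation of Asplund, $f_0(x)=\sup_{z\in D}(2\langle z,x\rangle-\|z\|^2-1)$ is convex. We have $F=\|\cdot\|^2-1$, and $i\mapsto f_i(x)$ is continuous for $x\in D$. No constraint is active at $b$, whereas $N_A(b)\ne\{0\}$. By Lemma 2.3, the system is not FM. □

Two examples close the section. The first separates Theorem 3.7 from [10, Theorem 3.10]. The second shows that the sequences of Remark 3.1 do not suffice in Theorem 3.4.

**Example 3.1.** Let $C=\mathbb{R}^4$ and $I=[-1,2\pi+1]$. For $x=(\xi_1,\dots,\xi_4)$ put $p_t(x):=\xi_1\cos t+\xi_2\sin t-1$ and

$$f_t(x):=\begin{cases}|t|(\xi_1+\xi_3-1)+\xi_4,&-1\le t\le0,\\ \sin(t/2)\,p_t(x)+\cos(t/2)\,\xi_4,&0\le t\le2\pi,\\ (t-2\pi)(\xi_1-\xi_3-1)-\xi_4,&2\pi\le t\le2\pi+1.\end{cases}$$

The data are continuous in $t$, and

$$A=\{x:\xi_1^2+\xi_2^2\le1,\ \xi_1+|\xi_3|\le1,\ \xi_4=0\}.$$

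At the origin the active constraints are $\pm\xi_4\le0$, and the BCQ holds. On $M=\{\xi_4=0\}$, the other constraints are positive multiples of $\xi_1\pm\xi_3-1$ and of $p_t$ with $0<t<2\pi$. The only further limit of these normalized functions is $\xi_1-1$, and $2(\xi_1-1)\le f_{-1}$ on $A$. So the boundary Slater condition holds at the origin, and the system is FM by Theorem 3.7.

Suppose that a system $\{\mu_tf_t:t\in I'\}$, with $I'\subseteq I$, $\mu_t>0$ and solution set $A$, satisfied (H1)–(H4) for some $x_0$ and some metric on $I'$. It would be FM. The BCQ at $(\cos t,\sin t,0,0)$ then forces $t\in I'$ for each $t\in(0,2\pi)$.

Put $\nu_t:=\mu_t\sin(t/2)$. At most one $t\in(0,2\pi)$ is active at $x_0$, and $p_t(x_0)\ge-2$. So (H3) keeps $\nu_t$ away from zero as $t\downarrow0$. Condition (H1) at $(3,0,0,0)$ keeps $\nu_t$ bounded as $t\downarrow0$. By (H2), some member of the system therefore majorizes $\nu(\xi_1-1)$ on $M$, with $\nu>0$. Its linear part on $M$ must be $\nu\xi_1$. No member has this linear part, a contradiction.

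**Example 3.2.** Let $C=\mathbb{R}^2$ and $f_t(x):=2t-t^2\xi_1-\xi_2$ for $t>0$. Then $A=\{\xi_1>0,\ \xi_1\xi_2\ge1\}$. Each boundary point has its tangent line among the constraints, so Abadie's condition and the BCQ hold everywhere.

Take $x_1:=(0,-1)$ and $x_k:=(k^2,k^{-2})$ for $k\ge2$. Then $f_t[y]=-\infty$ for each $t$. The function $\ell:=-\xi_2$ lies in $V(A)$, and $d_A[y]\ge\ell[y]=2-\pi^2/6>0$. By Theorem 3.4, the system is not FM.

## 4. Applications

### 4.1. Closedness of sums and linear images of cones

Theorem 3.4 gives a metric criterion for the closedness problem studied in [12, 13]. The cones need not be nice, and there may be infinitely many of them.

**Theorem 4.1.** *For $i\in I$, let $\Lambda_i:\mathbb{R}^n\to\mathbb{R}^{n_i}$ be linear and let $Q_i\subseteq\mathbb{R}^{n_i}$ be a nonempty closed convex cone. Put $P:=\{x:\Lambda_ix\in Q_i\text{ for all }i\}$. The following statements are equivalent:*

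(i) *$\sum_{i\in I}\Lambda_i^*Q_i^\circ$ is closed;*

(ii) *if $z_{k+1}-z_k\in P$ for all $k$ and $d_{Q_i}(\Lambda_iz_k)\to0$ for each $i$, then $d_P(z_k)\to0$.*

*Proof.* Take $C=\mathbb{R}^n$ and $f_i:=d_{Q_i}\circ\Lambda_i$. This is the support function of the compact convex set $\Lambda_i^*\{q\in Q_i^\circ:\|q\|\le1\}$. Hence $A=P$ and $K=(\sum_i\Lambda_i^*Q_i^\circ)\times\mathbb{R}_+$. With $z_k=ky_k$, homogeneity turns the mean Abadie condition into (ii). Apply Theorem 3.4. □

For finite $I$, requiring the implication in (ii) for *all* sequences is equivalent, by homogeneity, to a linear error bound $d_P\le\kappa\max_if_i$. Closedness is thus the same requirement restricted to sequences that increase in the order defined by $P$.

We also obtain a criterion for the sum of epigraphs constraint qualification of [8].

**Corollary 4.2.** *Let $C_i\subseteq\mathbb{R}^n$, $i\in I$, be closed convex sets with nonempty intersection $A$. Then $\operatorname{epi}\delta_A^*=\sum_i\operatorname{epi}\delta_{C_i}^*$ if and only if every mean sequence with $k\,d_{C_i}(y_k)\to0$ for each $i$ satisfies $k\,d_A(y_k)\to0$.*

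*Proof.* By (2.1), $\operatorname{cone}(\operatorname{epi}d_{C_i}^*)=V(C_i)$. Apply Theorem 3.4 to $\{\mathbb{R}^n;d_{C_i}:i\in I\}$. □

### 4.2. Strong Lagrangian duality and Farkas lemma

Let $\mathbb{R}_+^{(I)}$ denote the nonnegative families indexed by $I$ with finite support.

**Theorem 4.3.** *Let $D:=\operatorname{dom}f\cap C$. Suppose that $A\cap\operatorname{ri}D\ne\emptyset$ and that $\{\operatorname{cl}D;f_i:i\in I\}$ satisfies the mean Abadie condition. Then, for each $\alpha\in\mathbb{R}$,*

$$f\ge\alpha\text{ on }A\iff f+\sum_i\lambda_if_i\ge\alpha\text{ on }C\ \text{ for some }\lambda\in\mathbb{R}_+^{(I)}.\tag{4.1}$$

*Consequently, strong duality holds for (1.2):*

$$\inf_Af=\max_{\lambda\in\mathbb{R}_+^{(I)}}\ \inf_C\Big(f+\sum_i\lambda_if_i\Big).$$

*Proof.* The implication $\Leftarrow$ is clear. Suppose that $f\ge\alpha$ on $A$. The convex set $A':=A\cap\operatorname{cl}D$ meets $\operatorname{ri}D$, so $\operatorname{ri}A'\subseteq\operatorname{ri}D$ by [15, Corollary 6.5.2]. Lemma 2.1(a) gives an affine $m\le f+\delta_C$ with $\alpha-m\in V(A')$.

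By Theorem 3.4, the system $\{\operatorname{cl}D;f_i:i\in I\}$, whose solution set is $A'$, is FM. Hence $\alpha-m\le\sum_i\lambda_if_i$ on $\operatorname{cl}D$ for some $\lambda\in\mathbb{R}_+^{(I)}$. This proves (4.1), since $f=+\infty$ on $C\setminus D$.

If $\inf_Af$ is finite, apply (4.1) with $\alpha=\inf_Af$. If it is $-\infty$, the duality formula follows from weak duality. □

Theorems 3.8 and 4.3 together recover [10, Theorems 4.6 and 4.9]. They also show that the weak Slater condition in the latter can be replaced by the $(\operatorname{cl}D)$-quasi Slater condition on $\operatorname{ri}D$, which allows infinitely many active constraints.
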